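# The Exchange Rate Between Control Space and State Space Complexity in Multiagent Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint decision of $m$ agents with $s$ choices each can be unfolded into single-agent decisions, at the price of about $s^{m-1}$ intermediate states. We determine how much of this price any other dynamic programming reformulation can avoid. We allow all monotone contractive models, including stochastic, minimax, and risk-sensitive ones, with cycles and with a discount factor arbitrarily close to 1. For every graph of pairwise interactions, and all but finitely many accuracy levels, the smallest model has size $s^{k+o(1)}$, where the integer $k$ is characterized by a local consistency condition. At high accuracy, $k$ is the treewidth plus one. On some sparse graphs, any appreciable improvement over a constant estimate requires $k$ proportional to $m$. When all agents interact, unfolding is optimal within a factor of 2 among exact Markovian reformulations. Finally, even the assignment problem has no approximate model of polynomial size. Lower bounds of this kind were known for acyclic recursions. The new ingredient is an auction-like price adjustment, which makes the bounds independent of the discount factor.

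## 1. Problem Formulation - Reformulating a Multiagent Decision

We consider one stage of a dynamic programming (DP) problem with $m\ge2$ agents. Agent $\ell$ selects $u_\ell\in\{1,\ldots,s\}$, where $s\ge2$, and $U$ is the set of controls $u=(u_1,\ldots,u_m)$. We identify $u$ with the set of pairs $(\ell,u_\ell)$, and call a subset of a control a *partial control*.

The agents interact along the edge set $E$ of a connected graph $G$, the coordination graph [GKP01]. A *term* is a partial control whose agents are the two ends of an edge. We denote by $I$ the set of terms, and by $u_e$ the term of edge $e$ that is contained in $u$. Given *data* $g\in[0,1]^I$, the Q-factor of $u$ and its minimum are

$$Q_g(u)=\sum_{i\in I,\ i\subseteq u}g_i,\qquad Q^*(g)=\min_{u\in U}Q_g(u).\tag{1.1}$$

The data may be stage costs. They may also be costs-to-go: if $u$ leads to the next state $u_e$, with $e$ chosen at random, then $Q^*$ is Bellman's operator up to scaling. In that case $g$ is unknown in advance and changes at every iteration, so a reformulation must work for all $g$.

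We will often use the data $g^u$, defined by $g^u_i=0$ if $i\subseteq u$ and $g^u_i=1$ otherwise. Note that $u$ is the only control with zero cost for $g^u$.

### 1.1 The Agent-by-Agent Reformulation

The multiagent methods of Bertsekas [Ber19] rest on a device from [BeT96], Section 6.1.4. The agents choose in turn, and the choices made so far are recorded in the state. Every minimization then involves only $s$ alternatives, but there are $s+s^2+\cdots+s^m$ state-control pairs.

The added states do not slow down rollout, but they do slow down value and policy iteration. This is why [Ber19] turns to an algorithm that omits them, and that guarantees only an agent-by-agent optimal policy. A reformulation with few states would restore full optimality at low cost. It might merge states, insert chance moves, return to an agent many times, or let an adversary test the agents' choices. Our aim is to find out how much such devices can save.

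### 1.2 General DP Models

We use the contractive models of abstract DP ([Den67], [Ber18]). A *DP model* has a finite set of states $Z$ and an initial state $z_0$. Each $z\in Z$ has a term $i(z)$, two successors $z',z''\in Z$, and a real-valued function $H_z$, all independent of $g$. Bellman's equation is

$$J(z)=H_z\big(g_{i(z)},J(z'),J(z'')\big),\qquad z\in Z.\tag{1.2}$$

We assume the following:

(a) *Monotonicity*: Each $H_z$ is nondecreasing in its three arguments.

(b) *Contraction*: For some weighted sup-norm and some $\alpha\in(0,1)$, both independent of $g$, the right side of Eq. (1.2) is a contraction in $J$ with modulus $\alpha$.

We denote the unique solution by $J_g$. The *size* of the model is $|Z|$. The model has *accuracy* $\epsilon$ if

$$\big|J_g(z_0)-Q^*(g)\big|\le\epsilon,\qquad\text{for all }g\in[0,1]^I.$$

The use of two successors is a way of counting. A longer minimum, maximum, or expected value is a chain of binary ones, and the contraction property is kept by giving slightly increasing weights to the intermediate results. Thus the size is essentially the number of operations in one value iteration. The definition covers finite horizon and discounted Markovian decision problems (MDP), stochastic shortest path problems where all policies terminate, their minimax versions, and discounted recursive risk-sensitive models.

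### 1.3 The Exchange Rate and Earlier Work

Our main result, Prop. 4.2, places the minimum size for accuracy $\epsilon$ between constant multiples of $(s/\log s)^k$ and $s^k$, and identifies $k$ in terms of $G$ and $\epsilon$. For $\epsilon<1/2$ we have $k=w+1$, where $w$ is the treewidth of $G$. Section 2 gives a sharper bound for exact reformulations by MDP. Section 3 develops the general lower bound method, and Section 5 applies it to the assignment problem.

For *acyclic* recursions much is known. Lower bounds for exact $(\min,+)$ recursions go back to Jerrum and Snir [JeS82], and Hertrich and Stargalla [HeS26] also allow scalar multiplication. Komarath, Pandey, and Rahul [KPR23] obtain the exponent $w+1$ for monotone arithmetic circuits. An acyclic model of the form (1.2) is a monotone real circuit [Pud97]. Lower bounds for monotone circuits originate with Razborov [Raz85] and Alon and Boppana [AlB87]. The works closest to ours are the lifting theorems of [GGK20], [LMM22], [dRV25], and the matching bounds of [CGR25], [Rao26]. We use several of their tools, and we do not claim the acyclic case of our lower bounds as a contribution.

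These results apply to a cyclic model after unrolling value iteration, which multiplies the size by about $1/(1-\alpha)$. They therefore give nothing when $\alpha$ is close enough to 1. Lower bounds for linear programs [FMP15] apply to MDP with any discount factor, but they cover neither minimax models nor the assignment problem. To our knowledge, no superpolynomial lower bound has been published for the full class (1.2).

## 2. Exact Markovian Reformulations

Consider a finite MDP in which every policy terminates with probability 1, with discounting viewed as random termination. Its transition probabilities $p_{zz'}(a)$ do not depend on $g$. Its stage costs are linear in $g$, with coefficients of any sign. We call it an *exact reformulation* if its optimal cost from $z_0$ is $Q^*(g)$ for all $g\in\mathbb R^I$.

We need two standard facts about the treewidth $w$.

(T1) The agents can be arranged in a rooted tree so that every edge of $G$ joins an agent to one of its ancestors, and the set $N_\ell$ of ancestors of $\ell$ that are adjacent to the subtree of $\ell$ has at most $w$ elements (see [DeM07]).

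(T2) To every set $F$ of at most $w$ agents one can assign a connected component $\beta(F)$ of $G-F$, so that $F\subseteq F'$ implies $\beta(F')\subseteq\beta(F)$ (Seymour and Thomas [SeT93]).

> **Proposition 2.1:** Every exact reformulation has at least $s^{w+1}$ state-control pairs. There is one with at most $ms^{w+1}$ pairs, in which a single agent acts at each state.

**Proof:** The upper bound is variable elimination, written as an MDP. A state consists of an agent $\ell$ and the choices of the agents in $N_\ell$. After $\ell$ chooses, we move to a uniformly random child of $\ell$, or terminate if there is none. The stage cost is the cost of the edges from $\ell$ to its ancestors, divided by the probability $\nu_\ell$ of reaching $\ell$. By induction from the leaves, $\nu_\ell$ times the optimal cost-to-go is the minimum cost of the edges that touch the subtree of $\ell$. At the root this is $Q^*(g)$.

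For the lower bound, let $\phi(u)\in\{0,1\}^I$ indicate the terms of $u$, and let $\Phi$ be the convex hull of these vectors. The cost of any policy from $z_0$ is linear in $g$ and is at least $Q^*(g)$ for all $g$, so its coefficient vector lies in $\Phi$. Let $\mu_u$ be a deterministic stationary policy that is optimal for $g^u$, and let $\psi_u(z)$ be the coefficient vector of its cost from $z$. Then $\psi_u(z_0)=\phi(u)$. Let $S_z$ be the set of $u$ for which $\mu_u$ reaches $z$ with positive probability, and let $S_{z,a}=\{u\in S_z\mid\mu_u(z)=a\}$.

Take $u,u'\in S_z$ and put $d=\psi_{u'}(z)-\psi_u(z)$. Switching from either policy to the other at the first visit to $z$ shows that

$$\phi(u)+\lambda d\in\Phi,\qquad \phi(u')-\lambda'd\in\Phi,$$

for some $\lambda,\lambda'>0$. Since $\Phi\subseteq[0,1]^I$, we have $d_i=0$ whenever $\phi_i(u)=\phi_i(u')$. Thus on $S_z$, the $i$th component of $\psi_u(z)$ depends only on $\phi_i(u)$. It follows that

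$$d_i=\theta_i(z)\big(\phi_i(u')-\phi_i(u)\big),\tag{2.1}$$

with $\theta_i(z)$ independent of $u,u'\in S_z$. Moreover $d$ is parallel to $\Phi$, which has two consequences:

(a) The components of $d$ on the terms of an edge $e$ add to 0. Hence, if $u_e$ is not constant on $S_z$, the numbers $\theta_{u_e}(z)$, $u\in S_z$, have a common value $\theta_e(z)$.

(b) The sum of the components of $d$ on the terms of $e$ that contain $(\ell,u_\ell)$ is the same for all edges $e$ at $\ell$. When $u_\ell\ne u'_\ell$, this sum is $-\theta_e(z)$. Hence, if $u_\ell$ is not constant on $S_z$, all edges at $\ell$ have the same $\theta_e(z)$.

Call $S\subseteq U$ *large* if $|S|>s^{m-w-1}$. In this case the set $F(S)$ of agents whose choice is constant on $S$ has at most $w$ elements. If $S_z$ is large, (b) shows that $\theta_e(z)$ has a common value $\bar\theta(z)$ on the edges that touch $\beta(F(S_z))$. Clearly $\bar\theta(z_0)=1$.

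Suppose there are fewer than $s^{w+1}$ state-control pairs. Then the sets $S_{z,a}$ that are not large fail to cover some $\bar u\in U$. Let $z$ be a state reached by $\mu_{\bar u}$, and let $a=\mu_{\bar u}(z)$. The set $S=S_{z,a}$ is large, and is contained in $S_z$ and in $S_{z'}$ for each nonterminal $z'$ with $p_{zz'}(a)>0$. Choose $\ell\in\beta(F(S))$, an edge $e$ at $\ell$, and $u,u'\in S$ with $u_\ell\neq u'_\ell$. By (T2), $\ell$ also lies in $\beta(F(S_z))$ and in each $\beta(F(S_{z'}))$. Subtracting the Bellman equations of $\mu_u$ and $\mu_{u'}$ at $z$, and taking the component $u_e$, we obtain

$$\bar\theta(z)=\sum_{z'\text{ nonterminal}}p_{zz'}(a)\,\bar\theta(z').$$

Since $\mu_{\bar u}$ terminates, iterating this equation gives $\bar\theta(z_0)=0$, a contradiction. **Q.E.D.**

When all pairs of agents interact, $w+1=m$. The reformulation of Section 1.1 has fewer than $2s^m$ state-control pairs, so it is then optimal within a factor of 2, for all $m$ and $s$.

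## 3. A Lower Bound for Infinite Horizon Models

The preceding proof relies on exactness and linearity. We now give up both. The next example shows that, in the presence of cycles, monotonicity alone yields no useful bound.

**Example 3.1 (Cycles Without Contraction).** List the controls as $u^0,\ldots,u^{L-1}$. For $J\in\{0,\ldots,L\}$, let $H_i(g_i,J)=J+1$ if $J<L$, $g_i>0$, and $i\subseteq u^J$, and let $H_i(g_i,J)=J$ otherwise. These functions are monotone, and the equation $J=\max_iH_i(g_i,J)$ has size $O(|I|)$. Value iteration from 0 reaches $L$ if and only if $Q^*(g)>0$. Thus a small monotone recursion can search through all $s^m$ controls.

### 3.1 A Price Adjustment Procedure

Proofs for acyclic circuits discard a few exceptional inputs at each gate, in topological order. With cycles this fails, because discarding inputs at one state creates new exceptions at states already treated. Instead of discarding an exceptional input, we will raise a price on it until it is no longer exceptional. The fixed price increment is borrowed from the auction algorithm [Ber88].

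> **Proposition 3.1:** Let $\Omega$ be a finite probability space, and let $\tau,\delta>0$. For $j=1,\ldots,M$, let $f_j$ be a real function on a set $\Omega_j\subseteq\Omega$, and let $\mathcal F_j$ be a family of nonempty subsets of $\Omega_j$. Assume that every subset of $\Omega_j$ with probability greater than $\tau$ contains a member of $\mathcal F_j$. Then there are prices $b:\Omega\to[0,\infty]$ such that:
>
> (a) $P(b>0)\le M\tau$.
>
> (b) For every $j$ and every $\omega\in\Omega_j$ with $b(\omega)<\infty$, there is $X\in\mathcal F_j$ with $\omega\in X$ and
> $$f_j(\omega')+b(\omega')\le f_j(\omega)+b(\omega)+\delta,\qquad\text{for all }\omega'\in X.$$

**Proof:** Start with $b=0$. At each iteration, find all points $\omega$ at which (b) fails for some $j$. Label each of them with one such $j$, replacing any earlier label, and raise its price by $\delta$.

If $\omega$ has label $j$, then every $X\in\mathcal F_j$ that contains $\omega$ has a point where $f_j+b$ is strictly larger than at $\omega$. Indeed, this is true just after the price of $\omega$ is raised. It remains true until that price is raised again, because the other prices never fall.

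It follows that the points with label $j$ contain no member $X$ of $\mathcal F_j$, since $f_j+b$ attains a maximum on $X$. They therefore have probability at most $\tau$. So (a) holds at every iteration. The sets $\{b>0\}$ increase, so (a) also holds for the limit of the prices.

If the limit price of $\omega$ is finite, then (b) holds at $\omega$ in all sufficiently late iterations. For each $j$, some one set $X$ serves infinitely often, and it also serves in the limit. **Q.E.D.**

Note that the bound in (a) does not depend on $\delta$ or on the number of iterations. This is what will allow $\alpha$ to be arbitrarily close to 1.

### 3.2 The General Bound

For use in Section 5, we now let $U$ be any set of controls, and $I$ any set of partial controls. We assume that each partial control $\rho$ is contained in at most a fraction $\sigma^{-|\rho|}$ of $U$. In the setting of Section 1 we may take $\sigma=s$.

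A nonempty set $X\subseteq U$ is called *$\kappa$-spread over $\rho$* if all its members contain $\rho$, and each partial control $\rho'$ disjoint from $\rho$ is contained in at most a fraction $\kappa^{-|\rho'|}$ of $X$.

Fix an integer $k\ge1$ and a number $\kappa$ with $1\le\kappa\le\sigma/8$. Let $N$ be the number of partial controls of size at most $k$, and put

$$\eta=\frac1{8N\sigma^{k+1}}.\tag{3.1}$$

We compare the data $g^u$ with random data $g^y\in[0,1]^I$, where $y$ ranges over a finite probability space. We abbreviate the corresponding solutions of Bellman's equation by $J_u$ and $J_y$. We assume that there are events $A_\rho$, for $|\rho|\le k$, with the following properties:

(C1) $A_\emptyset$ is the whole space, and if $y\in A_\rho$, then $g^y_i=0$ for all terms $i\subseteq\rho$.

(C2) Let $|\rho|\le k$, let $X$ be $\kappa$-spread over $\rho$, and for each $u\in X$ let $\rho_u\subseteq u$ have size at most $k$. Then
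$$P\Big(A_\rho\setminus\bigcup_{u\in X}A_{\rho_u}\Big)\le\eta.$$

> **Proposition 3.2:** Assume (C1) and (C2). If a DP model satisfies $J_y(z_0)>\max_{u\in U}J_u(z_0)$ with probability at least $1/2$, then its size exceeds
> $$\frac12\left(\frac{\sigma}{4\kappa}\right)^{k+1}.$$

**Proof:** Suppose the size $K$ is at most the stated number. By rescaling each $J(z)$, we may assume that the sup-norm is unweighted. Monotonicity and contraction then give

$$J_y(z)-J_u(z)\le\alpha\max\big\{0,\ J_y(z')-J_u(z'),\ J_y(z'')-J_u(z'')\big\},\quad\text{if }g^y_{i(z)}\le g^u_{i(z)}.\tag{3.2}$$

Call $y$ *good* if $J_y(z_0)>\max_uJ_u(z_0)$. Let $c_0>0$ be the minimum of $J_y(z_0)-J_u(z_0)$ over all $u$ and all good $y$. Choose $\delta>0$ with

$$2\delta<c_0(1/\alpha-1).\tag{3.3}$$

*Prices on the controls.* Call a set *rich* if it is $4\kappa$-spread over some $\rho$ with $|\rho|\le k$. Every $R\subseteq U$ with $|R|/|U|>(4\kappa/\sigma)^{k+1}$ has a rich subset. To see this, take a maximal $\rho$ that is contained in at least $(4\kappa)^{-|\rho|}|R|$ members of $R$. By maximality these members form a set that is $4\kappa$-spread over $\rho$. Also $(4\kappa)^{-|\rho|}|R|\le\sigma^{-|\rho|}|U|$, which forces $|\rho|\le k$.

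Apply Prop. 3.1 to the uniform distribution on $U$, the $K$ functions $u\mapsto J_u(z)$, and the family of rich sets. We obtain prices $b(u)$ that vanish on at least half of $U$.

*Prices on the random data.* Apply Prop. 3.1 again, with one index for each pair $(z,\rho)$ with $|\rho|\le k$. The function is $y\mapsto-J_y(z)$ on $A_\rho$, and the family consists of the subsets of $A_\rho$ with probability greater than $2\eta$. We obtain prices $\bar b(y)$ with $P(\bar b>0)\le2KN\eta\le1/8$.

Define the adjusted costs

$$\tilde J_u(z)=J_u(z)+b(u),\qquad\tilde J_y(z)=J_y(z)-\bar b(y).$$

*A configuration with maximal gap.* A *configuration* $(z,\rho,X,Y)$ consists of a state $z$, a partial control $\rho$ with $|\rho|\le k$, a set $X$ that is $4\kappa$-spread over $\rho$, and a set $Y\subseteq A_\rho$ with $P(Y)>2\eta$. Its *gap* is the minimum of $\tilde J_y(z)-\tilde J_u(z)$ over $u\in X$ and $y\in Y$.

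The controls with zero price form a set that is $(\sigma/2)$-spread, and hence $4\kappa$-spread, over $\emptyset$. The good $y$ with zero price have probability at least $3/8>2\eta$. These two sets give a configuration at $z_0$ with gap at least $c_0$. There are finitely many configurations, so we may choose one, $(z,\rho,X,Y)$, with maximal gap $c\ge c_0$. All prices on $X$ and $Y$ are finite. We will construct a configuration with a larger gap.

*Moving to a successor.* Let $i=i(z)$. If $i\subseteq\rho$, then $g^y_i=0$ on $Y$, and we put $X_1=X$. Otherwise let $X_1$ consist of the members of $X$ that do not contain $i$, so that $g^u_i=1$ on $X_1$. In both cases $|X_1|\ge\frac34|X|$, and Eq. (3.2) applies on $X_1\times Y$. There we have

$$J_y(z)-J_u(z)\ge c+b(u)+\bar b(y)>0.$$

At one of the two successors, the difference is at least $1/\alpha$ times as large. Since the prices are nonnegative,

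$$\max\big\{\tilde J_y(z')-\tilde J_u(z'),\ \tilde J_y(z'')-\tilde J_u(z'')\big\}\ge c/\alpha,\qquad u\in X_1,\ y\in Y.\tag{3.4}$$

Let $t_X$ be a median of $\tilde J_u(z')$ on $X_1$, and let $t_Y$ be a median of $\tilde J_y(z')$ conditioned on $Y$. There are two cases:

(1) If $t_Y-t_X\ge c/\alpha$, keep the $u$ with $\tilde J_u(z')\le t_X$ and the $y$ with $\tilde J_y(z')\ge t_Y$, and put $\bar z=z'$.

(2) Otherwise keep the $u$ with $\tilde J_u(z')\ge t_X$ and the $y$ with $\tilde J_y(z')\le t_Y$, and put $\bar z=z''$. For these pairs, the first difference in Eq. (3.4) is less than $c/\alpha$.

In either case, the sets $X_2\subseteq X_1$ and $Y_2\subseteq Y$ that we keep satisfy

$$\tilde J_y(\bar z)-\tilde J_u(\bar z)\ge c/\alpha,\qquad u\in X_2,\ y\in Y_2.\tag{3.5}$$

Moreover $P(Y_2)>\eta$ and $|X_2|\ge|X|/4$. The latter implies that $X_2$ is $\kappa$-spread over $\rho$.

*Restoring the two sets.* By Prop. 3.1(b), each $u\in X_2$ belongs to a rich set $X_u$ on which the adjusted cost at $\bar z$ is at most $\tilde J_u(\bar z)+\delta$. Let $X_u$ be $4\kappa$-spread over $\rho_u$, where $\rho_u\subseteq u$ and $|\rho_u|\le k$. Since $P(Y_2)>\eta$, (C2) yields $u\in X_2$ and $y\in Y_2\cap A_{\rho_u}$. By Prop. 3.1(b) for the index $(\bar z,\rho_u)$, there is a set $Y_y\subseteq A_{\rho_u}$ with probability greater than $2\eta$, on which the adjusted cost at $\bar z$ is at least $\tilde J_y(\bar z)-\delta$.

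By Eqs. (3.5) and (3.3), the configuration $(\bar z,\rho_u,X_u,Y_y)$ has gap at least $c/\alpha-2\delta>c$. This contradicts the maximality of $c$. **Q.E.D.**

To verify (C2) we will use the *spread lemma*, which originates in [ALW21]. The following form is a consequence of [Bel23], Theorem 3. Logarithms are to base 2.

> There is an absolute constant $B\ge1$ with the following property. Let $n\ge2$ and $p,\zeta\in(0,1)$. Let $S$ be a random subset of a finite set, with $|S|\le n$ and $P(T\subseteq S)\le\lambda^{-|T|}$ for all $T$, where $\lambda\ge Bp^{-1}\log(n/\zeta)$. Let $W$ contain each element independently with probability $p$. Then with probability at least $1-\zeta$, $W$ contains some possible value of $S$.

## 4. The Optimal Size of Approximate Reformulations

We return to the setting of Section 1. Consider data $h$ on $G$, with entries in $[0,1]$ and any number $q\ge2$ of choices per agent. Following the constraint satisfaction literature (see [KoV00]), we call $h$ *$k$-consistent* if there is a nonempty family $\mathcal H$ of partial controls of size at most $k$ such that:

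(a) $h_i=0$ for every term $i$ contained in a member of $\mathcal H$.

(b) Every subset of a member is a member.

(c) Every member of size less than $k$ can be extended within $\mathcal H$ to any further agent.

Thus the agents can pretend to have a zero cost control, as long as at most $k$ of them are held to their choices at a time. The next proposition shows that a small DP model cannot expose the pretense. The random relabeling in its proof is the standard lifting construction [GGK20], and its analysis by the spread lemma follows [LMM22].

> **Proposition 4.1:** Let $k\ge1$, and let $h$ be $k$-consistent data with $q$ choices per agent. For every $s$, a DP model with accuracy $\epsilon<Q^*(h)/2$ has size at least
> $$\left(\frac{s}{Cqk\log(ms)}\right)^{k+1},$$
> where $C$ is an absolute constant.

**Proof:** Give each pair $(\ell,a)$, $a=1,\ldots,s$, an independent uniform color $y(\ell,a)\in\{1,\ldots,q\}$. For a partial control $\rho$, let $y(\rho)$ be obtained by replacing each choice with its color. Define

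$$g^y_i=h_{y(i)},\qquad A_\rho=\{y\mid y(\rho)\in\mathcal H\}.$$

Then (C1) holds. Since $Q^*(g^y)\ge Q^*(h)>2\epsilon$ and $Q^*(g^u)=0$, we have $J_y(z_0)>\epsilon\ge J_u(z_0)$ for all $y$ and $u$.

We verify (C2) with $\kappa=Bq\log\big((k+1)/\eta\big)$. Condition on colors of the pairs in $\rho$ for which $A_\rho$ holds. For each $u\in X$, the partial control $y(\rho\cap\rho_u)$ lies in $\mathcal H$, so it extends within $\mathcal H$ to all agents of $\rho_u$. The extension prescribes a color for each pair in $S_u=\rho_u\setminus\rho$. If the prescription is met, $A_{\rho_u}$ holds.

Now change all prescribed colors to color 1, one pair at a time. This does not increase the probability that some prescription is met. Indeed, given the colors of all other pairs, this probability is either 0 both before and after the change, or 1 both before and after, or at least $1/q$ before and exactly $1/q$ after.

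For uniform $u\in X$ we have $P(T\subseteq S_u)\le\kappa^{-|T|}$ for all $T$. By the spread lemma, the pairs of color 1 contain some $S_u$ with probability at least $1-\eta$. This proves (C2).

Since $N\le(ms+1)^k$, we have $8\kappa\le Cqk\log(ms)$ for an absolute constant $C$. If $8\kappa>s$, the stated bound is trivial. Otherwise it follows from Prop. 3.2. **Q.E.D.**

Let $v_k$ be the largest value of $Q^*(h)$ over all $k$-consistent data $h$ on $G$, with any number of choices. Raising the positive entries of $h$ to 1 preserves consistency, so the maximum is attained and is an integer. These integers depend only on $G$. They are nonincreasing in $k$, with $v_1=|E|$ and $v_m=0$.

The constant $|E|/2$ has accuracy $|E|/2$, so only smaller values of $\epsilon$ are of interest. We can now state our main result.

> **Proposition 4.2: (Optimal Size at a Given Accuracy)** Let $0<\epsilon<|E|/2$, with $2\epsilon$ not an integer, and let $k$ be the smallest integer with $v_k<2\epsilon$. The minimum size $K(s)$ of a DP model with accuracy $\epsilon$ satisfies
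> $$c_1\left(\frac{s}{\log s}\right)^k\le K(s)\le c_2\,s^k,\qquad s\ge2,$$
> where $c_1,c_2>0$ depend only on $G$ and $\epsilon$.

**Proof:** We have $k\ge2$ and $v_{k-1}>2\epsilon$. The lower bound follows from Prop. 4.1, applied to data that attain $v_{k-1}$.

For the upper bound, the agents first announce a budget $r_e\in\{0,1/n,\ldots,1\}$ for each edge, where $n$ is an integer chosen below. They then defend it in a discounted version of the pebble game of [KoV00]. Write $r_i=r_e$ for the terms $i$ of $e$.

The positions of the game are the $N$ partial controls $\rho$ of size at most $k$. At $\rho$, an adversary does one of the following:

(1) Stops, and collects the largest of 0 and the numbers $g_i-r_i$, $i\subseteq\rho$.

(2) Removes an agent from $\rho$.

(3) If $|\rho|<k$, names another agent, who adds its choice to $\rho$.

Each move is discounted by $\alpha$. Let $\Gamma_r(g)$ be the minimax value from $\rho=\emptyset$, and let

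$$\hat Q(g)=\min_r\Big\{\sum_{e\in E}r_e+|E|\,\Gamma_r(g)\Big\}.$$

For fixed $G$ and $n$, this is the value of a DP model of size $O(s^k)$.

The agents can round up the edge costs of an optimal control, announce the result, and always answer according to that control. Then $\Gamma_r(g)=0$, so

$$\hat Q(g)\le Q^*(g)+|E|/n.\tag{4.1}$$

Conversely, fix $r$, and let $t^*\in[0,1]$ be the least $t\ge0$ for which the data $\max\{0,g_i-r_i-t\}$ are $k$-consistent. By the definition of $v_k$,

$$Q^*(g)\le\sum_er_e+|E|t^*+v_k.$$

For $0\le t<t^*$, delete positions one at a time, as long as possible. A position may be deleted if its stopping payoff exceeds $t$, or if the adversary can force a move to a deleted position. The remaining positions satisfy conditions (a)-(c) for the data just described, so none remain. By induction, the $j$th deleted position has value at least $\alpha^{j-1}t$. Hence $\Gamma_r(g)\ge\alpha^Nt^*$, and

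$$\hat Q(g)\ge Q^*(g)-v_k-|E|(1-\alpha^N).\tag{4.2}$$

By Eqs. (4.1) and (4.2), $\hat Q+v_k/2$ has accuracy $\epsilon$ if $n$ is large enough (depending only on $G$ and $\epsilon$) and $\alpha$ is close enough to 1. **Q.E.D.**

We next evaluate the exponent at the two ends of the accuracy range. The link between consistency and treewidth in part (a) is known [ABD07], and part (b) uses a familiar sparsity argument. We include both proofs for completeness.

> **Proposition 4.3:**
>
> (a) For $0<\epsilon<1/2$, the exponent in Prop. 4.2 is $w+1$.
>
> (b) For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $m$. There is a connected graph with $O(m)$ edges for which, whenever $s\ge m^2$, every DP model with accuracy $\epsilon<(1-\gamma)|E|/2$ has size at least $s^{cm}$.

**Proof:** (a) We must show that $v_{w+1}=0$ and $v_w\ge1$. Given $(w+1)$-consistent data, descend the tree of (T1), extending within $\mathcal H$ from $N_\ell$ to $N_\ell\cup\{\ell\}$. This can be continued because $N_{\ell'}\subseteq N_\ell\cup\{\ell\}$ for each child $\ell'$ of $\ell$. It produces a control with zero cost, so $v_{w+1}=0$.

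For $v_w\geq1$, let each agent choose one bit for each of its edges. The sum of these bits must be odd for one designated agent and even for all others. (We duplicate choices to equalize their number.) An edge costs 1 if its ends disagree on its bit, and 0 otherwise. Adding the parity conditions shows that $Q^*\ge1$.

For $|F|\le w$, include in $\mathcal H$ the choices that the agents of $F$ read from any $x\in\{0,1\}^E$ that violates the parity condition of exactly one agent, lying in $\beta(F)$. Taking $x=0$ shows that $\emptyset\in\mathcal H$. The members have zero cost, and (T2) gives closure under subsets. To extend from $F$ to $F'\supseteq F$, flip $x$ along a path in $\beta(F)$ from the violating agent to $\beta(F')$. This does not change the choices in $F$. Thus the data are $w$-consistent.

(b) Let $d=20/\gamma$, and include each possible edge independently with probability $4d/m$. With probability tending to 1, there are between $dm$ and $3dm$ edges. The expected number of sets of $j$ agents that span at least $2j$ edges is at most

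$$\Big(\frac{3m}{j}\Big)^j\Big(\frac{3j}{4}\Big)^{2j}\Big(\frac{4d}{m}\Big)^{2j}=\Big(\frac{27d^2j}{m}\Big)^j.$$

The sum over $1\le j\le m_0=m/(108d^2)$ is at most $1/3$. Adding a path through all agents, we obtain a connected graph with $dm\le|E|\le(3d+1)m$, in which any $j\le m_0$ agents span at most $3j$ edges.

Take a prime $p$ with $p^{\gamma/2}\ge2$, and let the choices be the nonzero vectors of $\mathbb F_p^{10}$. Give each edge $e=\{\ell,\ell'\}$, $\ell<\ell'$, an independent uniform $10\times10$ matrix $M_e$. Its cost is 0 if $u_\ell^{\mathsf T}M_eu_{\ell'}=0$, and 1 otherwise. A fixed control has at least $\gamma|E|$ edges of zero cost with probability at most $2^{|E|}p^{-\gamma|E|}\le p^{-10m}$. There are fewer than $p^{10m}$ controls, so for some choice of the matrices we have $Q^*\ge(1-\gamma)|E|$.

Let $k=\lfloor(m_0-1)/4\rfloor$. For $|F|\le k$, form $\bar F$ by repeatedly adding any agent with at least four neighbors in the current set. Then $\bar F$ is monotone in $F$. Also $|\bar F|\le4|F|$, since $3|F|+1$ additions would create too many edges. Let $\mathcal H$ consist of the partial controls on such sets $F$ that extend to $\bar F$ with zero cost.

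Only the extension property needs proof. If $F\subseteq F'$ and $|F'|\le k$, every nonempty subset of $\bar F'\setminus\bar F$ contains an agent with at most six neighbors in that subset. We can therefore order $\bar F'\setminus\bar F$ so that each agent has at most six earlier neighbors, in addition to at most three in $\bar F$. Each agent in turn must satisfy at most nine homogeneous linear equations in ten unknowns, and so has a nonzero solution. Thus the data are $k$-consistent. Since $q$ depends only on $\gamma$, and $k$ is proportional to $m$, the result follows from Prop. 4.1. **Q.E.D.**

**Example 4.1 (Spiders Competing for Positions).** Let $m\ge3$ spiders each select one of $m-1$ positions, with unit cost for each pair that collides. Here $G$ is complete and $Q^*=1$. The collision-free placements of at most $m-1$ spiders show that these data are $(m-1)$-consistent. By Prop. 4.1, accuracy $\epsilon<1/2$ on the complete graph with $s$ choices per agent requires size at least

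$$\left(\frac{s}{Cm^2\log(ms)}\right)^m.$$

Thus at this accuracy, no DP model improves on the exponent $m$ of the agent-by-agent reformulation.

## 5. Coupled Control Constraints - The Assignment Problem

One might suspect that the preceding bounds merely reflect the intractability of the minimization (1.1). We now show that a large state space is needed even when the minimization is easy.

Let $m$ spiders be assigned to $m$ distinct flies. Then $U$ is the set of permutations, a partial control is a matching, and a term is a single spider-fly pair. The value $Q^*(g)\in[0,m]$ is given by a linear program with $m^2$ variables.

> **Proposition 5.1:** For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $m$, every DP model for the assignment problem with accuracy $\epsilon<(1-\gamma)m/2$ has size at least $2^{c(m/\log^2m)^{1/3}}$.

**Proof:** Since $(m-j)!/m!\le(3/m)^j$, we may take $\sigma=m/3$. Let $y$ be a random set that contains each of the $2m$ spiders and flies independently with probability $p=\gamma/4$. Let $g^y_i=0$ if the pair $i$ meets $y$, and $g^y_i=1$ otherwise. Then $Q^*(g^y)\ge m-|y|$. By Markov's inequality this is at least $(1-\gamma)m>2\epsilon$ with probability at least $1/2$, and in that case $J_y(z_0)>\max_uJ_u(z_0)$.

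Let $A_\rho$ be the event that every pair of $\rho$ meets $y$, so that (C1) holds. For a given $k$, with $N$ and $\eta$ as in Eq. (3.1), put

$$\lambda=Bp^{-1}\log(2kN/\eta),\qquad\kappa=9k\lambda^2.$$

To verify (C2), we adapt the matching sunflower argument of [CGR25]. We first claim that if $\mathcal M$ is a family of more than $(3k\lambda^2)^j$ matchings of size $j$, where $1\le j\le k$, then some member has a proper subset $D$ with

$$P\Big(A_D\setminus\bigcup_{M\in\mathcal M}A_M\Big)\le\eta/N.\tag{5.1}$$

Label the spiders and flies independently and uniformly with $1,\ldots,j$. Keep a matching if each of its pairs has equal labels at both ends, and different pairs have different labels. This happens with probability $j!/j^{2j}\ge(3j)^{-j}$. So for some labeling, more than $\lambda^{2j}$ members of $\mathcal M$ are kept. A kept matching $M$ is determined by its set of endpoints $V(M)$.

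Take a maximal set $V_0$ that is contained in at least a fraction $\lambda^{-|V_0|}$ of these sets $V(M)$. At least two of them contain $V_0$, so $|V_0|<2j$. By maximality, for a uniform kept $M$ with $V(M)\supseteq V_0$, the set $V(M)\setminus V_0$ satisfies the hypothesis of the spread lemma. Hence $y$ contains one of these sets with probability at least $1-\eta/N$. Let $D$ consist of the pairs of equally labeled elements of $V_0$. It is a proper subset of each such $M$, and every pair of $M\setminus D$ has an end outside $V_0$. This proves Eq. (5.1).

Now let $X$, $\rho$, and $\rho_u$ be as in (C2), and put $M_u=\rho_u\setminus\rho$. Start with $\mathcal M=\{M_u\mid u\in X\}$. As long as some matching $D\notin\mathcal M$ of size at most $k$ satisfies Eq. (5.1) for the current family, add it. There are at most $N$ additions, so the probability of $\bigcup_{M\in\mathcal M}A_M$ grows by at most $\eta$.

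By the claim, the final family has at most $(3k\lambda^2)^j$ inclusion-minimal members of each size $j\ge1$. Every $M_u$ contains a minimal member. If $\emptyset\notin\mathcal M$, the spread of $X$ therefore gives

$$1\le\sum_{j\ge1}(3k\lambda^2)^j\kappa^{-j}=\frac12,$$

which is impossible. Hence $\emptyset\in\mathcal M$, and $P(\bigcup_uA_{M_u})\ge1-\eta$. Since $A_\rho\cap A_{M_u}\subseteq A_{\rho_u}$, (C2) follows.

Finally, $N\le(m^2+1)^k$, so $\kappa=O(\gamma^{-2}k^3\log^2m)$. We can thus take $k$ proportional to $(m/\log^2m)^{1/3}$ while keeping $\kappa\le\sigma/8$. By Prop. 3.2, the size exceeds $2^k$. **Q.E.D.**

For acyclic monotone Boolean circuits that detect a perfect matching, Rao [Rao26] has obtained the stronger bound $2^{\Omega(\sqrt m)}$. The content of Prop. 5.1 is that cycles and an unbounded effective horizon do not bring the size down to a polynomial. In particular, linear programs cannot in general be rewritten as MDP or turn-based stochastic games of polynomial size, with fixed transitions and with stage costs that are nonnegative combinations of the objective coefficients.

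Note that monotonicity in $g$ cannot be dropped here. Without it, models of the form (1.2) can simulate arbitrary Boolean circuits, and hence any polynomial assignment algorithm applied to rounded data.

## 6. Concluding Remarks

We have found the exponent at which control space complexity can be traded for state space complexity, for every coordination graph and all but finitely many accuracy levels. When all agents interact and high accuracy is required, one-agent-at-a-time unfolding already has the best exponent. The large state space that motivates agent-by-agent policy iteration in [Ber19] is therefore unavoidable within monotone contractive DP.

Our lower bounds do not involve $\alpha$, and the hypothesis of Prop. 3.2 on the model consists of finitely many strict inequalities. The bounds therefore also hold for pointwise limits of models of a given size. This includes the average costs of MDP and turn-based stochastic games, through the vanishing discount limit.

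The bounds concern reformulations that are fixed before the data are known. They do not restrict rollout, which visits only a few intermediate states, or architectures that are trained for a particular $g$.

Several questions remain. We do not have a combinatorial formula for $v_k$ at intermediate $k$, and a logarithmic gap remains in Prop. 4.2. The upper bound there uses an adversary, and we do not know whether an ordinary MDP always attains the same exponent. Finally, the bound of Prop. 5.1 is well below the size $O(m2^m)$ of the recursion over subsets of flies.

## 7. References

[ABD07] Atserias, A., Bulatov, A., and Dalmau, V., 2007. "On the Power of $k$-Consistency," Proc. of ICALP.

[ALW21] Alweiss, R., Lovett, S., Wu, K., and Zhang, J., 2021. "Improved Bounds for the Sunflower Lemma," Annals of Mathematics, Vol. 194, pp. 795-815.

[AlB87] Alon, N., and Boppana, R., 1987. "The Monotone Circuit Complexity of Boolean Functions," Combinatorica, Vol. 7, pp. 1-22.

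[BeT96] Bertsekas, D. P., and Tsitsiklis, J. N., 1996. Neuro-Dynamic Programming, Athena Scientific, Belmont, MA.

[Bel23] Bell, T., 2023. "The Park-Pham Theorem with Optimal Convergence Rate," arXiv:2210.03691.

[Ber88] Bertsekas, D. P., 1988. "The Auction Algorithm: A Distributed Relaxation Method for the Assignment Problem," Annals of Operations Research, Vol. 14, pp. 105-123.

[Ber18] Bertsekas, D. P., 2018. Abstract Dynamic Programming, Athena Scientific, Belmont, MA.

[Ber19] Bertsekas, D. P., 2019. "Multiagent Rollout Algorithms and Reinforcement Learning," arXiv:1910.00120.

[CGR25] Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., and Sokolov, D., 2025. "Monotone Circuit Complexity of Matching," arXiv:2507.16105.

[DeM07] Dechter, R., and Mateescu, R., 2007. "AND/OR Search Spaces for Graphical Models," Artificial Intelligence, Vol. 171, pp. 73-106.

[Den67] Denardo, E. V., 1967. "Contraction Mappings in the Theory Underlying Dynamic Programming," SIAM Review, Vol. 9, pp. 165-177.

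[dRV25] de Rezende, S., and Vinyals, M., 2025. "Lifting with Colourful Sunflowers," Proc. of the Computational Complexity Conference.

[FMP15] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R., 2015. "Exponential Lower Bounds for Polytopes in Combinatorial Optimization," J. of the ACM, Vol. 62.

[GGK20] Garg, A., Göös, M., Kamath, P., and Sokolov, D., 2020. "Monotone Circuit Lower Bounds from Resolution," Theory of Computing, Vol. 16.

[GKP01] Guestrin, C., Koller, D., and Parr, R., 2001. "Multiagent Planning with Factored MDPs," Proc. of NIPS.

[HeS26] Hertrich, C., and Stargalla, M., 2026. "Tropical Circuits with Scalar Multiplication Gates," arXiv:2607.11540.

[JeS82] Jerrum, M., and Snir, M., 1982. "Some Exact Complexity Results for Straight-Line Computations over Semirings," J. of the ACM, Vol. 29, pp. 874-897.

[KPR23] Komarath, B., Pandey, A., and Rahul, C. S., 2023. "Monotone Arithmetic Complexity of Graph Homomorphism Polynomials," Algorithmica, Vol. 85.

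[KoV00] Kolaitis, P. G., and Vardi, M. Y., 2000. "A Game-Theoretic Approach to Constraint Satisfaction," Proc. of AAAI.

[LMM22] Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J., 2022. "Lifting with Sunflowers," Proc. of ITCS.

[Pud97] Pudlák, P., 1997. "Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations," J. of Symbolic Logic, Vol. 62, pp. 981-998.

[Rao26] Rao, A., 2026. "Monotone Circuit Lower Bounds from Spread Matchings," ECCC Report TR26-129.

[Raz85] Razborov, A. A., 1985. "Lower Bounds on the Monotone Complexity of Some Boolean Functions," Doklady Akademii Nauk SSSR, Vol. 281, pp. 798-801.

[SeT93] Seymour, P. D., and Thomas, R., 1993. "Graph Searching and a Min-Max Theorem for Tree-Width," J. of Combinatorial Theory, Series B, Vol. 58, pp. 22-33.
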